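\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}

\begin{document}

\title{\Large\bf The replica formula for the spiked Wigner model:\\
A proof by fractional moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-.5in}
\begin{abstract}
The free entropy of the spiked Wigner model, which governs how well a
rank-one matrix can be estimated in Gaussian noise, converges to the
\emph{replica-symmetric} formula. We give an elementary and self-contained
proof of this theorem for every prior of bounded support. The logarithm of
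the partition function is replaced by a small power $s$ of it. The two bounds
then follow from a single Gaussian comparison inequality, used once with
exponent $1+s$ and once with exponent $s$. No concentration estimate is
needed, either for the overlap or for the free entropy. The same argument
computes the R\'enyi divergences of order between $1$ and $2$, and covers
spiked tensors of even order.
\end{abstract}

\section{Introduction}

The \emph{spiked Wigner model} is a standard setting in which to ask how much
of a low-rank signal survives the addition of noise. Let $P$ be a Borel
probability measure supported in an interval $[-B,B]$, and let $\lambda\ge0$.
A spike $\bx^*\in\R^N$ is drawn from $P^{\otimes N}$, and the statistician is
given
\begin{equation}\label{model}
Y_{ij}=\sqrt{\frac{\lambda}{N}}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N,
\end{equation}
where the $W_{ij}$ are i.i.d.\ standard Gaussians, independent of $\bx^*$.
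(Observing noisy diagonal entries as well makes no difference; see the last
remark of this note.) Write $\PP_\lambda$ for the law of $\bY$, so that
$\PP_0$ is the law of $\bW$. The likelihood ratio
$L=\rmd\PP_\lambda/\rmd\PP_0$ is
\[
L(\bY)=\int\exp\bigg(\sum_{i<j}\Big(\sqrt{\frac{\lambda}{N}}\,Y_{ij}x_ix_j
-\frac{\lambda}{2N}x_i^2x_j^2\Big)\bigg)\,\rmd P^{\otimes N}(\bx).
\]
It is also the partition function of the posterior distribution of $\bx^*$,
and the \emph{free entropy} of the model is
\[
F_N:=\frac1N\E\log L(\bY).
\]

The limit of $F_N$ is expressed through the scalar channel
$y=\sqrt r\,x^*+z$, where $r\ge0$, and $x^*\sim P$ and $z\sim\mathcal N(0,1)$
are independent. The likelihood ratio and the free entropy of this channel are
\[
\ell_r(y):=\int\exp\Big(\sqrt r\,yx-\frac r2x^2\Big)\,\rmd P(x),
\qquad
\psi(r):=\E\log\ell_r(\sqrt r\,x^*+z),
\]
and the \emph{replica-symmetric} ($\RS$) formula is
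\[
\phi_{\RS}(\lambda):=\sup_{q\ge0}\Big\{\psi(\lambda q)-\frac{\lambda q^2}{4}\Big\}.
\]
The following result was predicted by Lesieur, Krzakala and
Zdeborov\'a~\cite{LKZ15}. It was established, under various assumptions on the
prior, in~\cite{KM09,DAM15,KXZ16,BDM16,LM19}.

\begin{theorem}\label{main}
For every prior $P$ of bounded support and every $\lambda\ge0$,
\[
\lim_{N\to\infty}F_N=\phi_{\RS}(\lambda).
\]
\end{theorem}

The theorem identifies the limits of the Kullback--Leibler divergence and of
the mutual information per variable, because
\[
\frac1N D_{\mathsf{KL}}(\PP_\lambda,\PP_0)=F_N
\qquad\text{and}\qquad
\frac1N I(\bx^*;\bY)=\frac{\lambda(N-1)}{4N}\big(\E[(x^*)^2]\big)^2-F_N .
\]
Its consequences for optimal estimation are described in~\cite{LM19}. The
purpose of this note is to give a simpler proof.

\section{Comments on earlier proofs}

The inequality $\liminf F_N\ge\phi_{\RS}(\lambda)$ was obtained
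in~\cite{KXZ16} from Guerra's interpolation~\cite{Gue01} and the Nishimori
identity. The opposite inequality is the harder one. It has been derived from
the analysis of approximate message passing~\cite{DAM15,BDM16}, from the cavity
method~\cite{LM19}, from an interpolation whose path solves a differential
equation~\cite{BM19a,BM19b}, and from Hamilton--Jacobi
equations~\cite{Mou21,CMX22}. A recent argument of Camilli, Contucci and
Mingione~\cite[Appendix~B]{CCM26} uses the joint convexity of the free entropy
in the channel strengths, and needs the overlap to concentrate at only one end
of the interpolation. Apart from those based on message passing, these proofs
add a side channel to the model and use it to control the fluctuations of the
overlap. Several of them reach models that we do not treat, such as tensors of
odd order.

The work closest to ours is the short proof of El Alaoui and
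Krzakala~\cite{EK18}, which avoids overlap concentration. They split the
partition function according to the overlap $m$ with the spike, and bound each
piece (a Franz--Parisi potential) by a second interpolation. To move the
expectation inside the resulting maximum over $m$, they use two concentration
arguments, one for $\bW$ and one for $\bx^*$, each followed by a maximal
inequality. This leads to a max-min formula in $(m,q)$, which they compare with
$\phi_{\RS}$ by taking $q=|m|$. Negative values of $m$ require a third
interpolation, between the prior and its symmetrization.

We keep two ideas from~\cite{EK18}: discretizing the overlap with the spike,
and choosing $q=|m|$. What changes is the quantity being estimated. In place of
$\E\log L(\bY)$ we study, for $0<s<1$, the moment
\[
\E L(\bW)^{1+s}=\E L(\bY)^s .
\]
The left side is a convex function of a partition function, averaged over the
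noise, and the right side is a concave one. A single comparison inequality
therefore bounds this moment from below and from above. Since $u\mapsto u^s$ is
subadditive, the sum over $m$ comes out of the expectation at no cost, and no
concentration argument is left to make. Negative values of $m$ are handled by
H\"older's inequality. The two bounds match for every $s$, and the theorem
follows as $s\to0$.

The individual tools are classical. The comparison inequality
(Lemma~\ref{comparison}, proved below) is the case of power functions in
Kahane's convexity inequality~\cite{Kah85}. In spin glass terms it is Guerra's
interpolation with a real number of replicas, as in Talagrand~\cite{Tal07} and
Barra, Guerra and Mingione~\cite{BGM12}. Subadditivity of $u^s$ is the basis of
the fractional moment method for disordered systems (see, e.g.,~\cite{DGLT09}).
Replacing a square by its tangent lines is a standard device for Curie--Weiss
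interactions, and regarding the spike as one extra replica is customary in
physics. Our contribution is the way these are combined to prove
Theorem~\ref{main}.

\section{Proof of Theorem~\ref{main}}

The letter $K$ denotes constants that depend only on $\lambda$ and $B$. Since
$L$ and $\ell_r$ are likelihood ratios, for measurable $f\ge0$ we have
\begin{equation}\label{change}
\E f(\bY)=\E\big[L(\bW)f(\bW)\big],
\qquad
\E f(\sqrt r\,x^*+z)=\E\big[\ell_r(z)f(z)\big].
\end{equation}
For $s\in(0,1)$ we define the following analogues of $F_N$ and $\psi$. In each
line, the second expression comes from~\eqref{change}:
\begin{align*}
F_{N,s}&:=\frac1{sN}\log\E L(\bY)^s=\frac1{sN}\log\E L(\bW)^{1+s},\\
\psi_s(r)&:=\frac1s\log\E\ell_r(\sqrt r\,x^*+z)^s=\frac1s\log\E\ell_r(z)^{1+s}.
\end{align*}
They are related to the original quantities by a Taylor expansion.

\begin{lemma}\label{small_s}
We have $F_N\le F_{N,s}$ and $\psi\le\psi_s$. For fixed $N$,
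$F_{N,s}\to F_N$ as $s\to0$. For $0\le r\le\lambda B^2$,
$\psi_s(r)\le\psi(r)+Ks$.
\end{lemma}

Let $z_1,\dots,z_N$ be i.i.d.\ standard Gaussians, independent of
$(\bW,\bx^*)$, and let $q\ge0$. We compare two Gaussian fields on $[-B,B]^N$:
\[
G(\bx):=\sqrt{\frac\lambda N}\sum_{i<j}W_{ij}x_ix_j,
\qquad
G_q(\bx):=\sqrt{\lambda q}\sum_{i=1}^Nz_ix_i .
\]
In terms of the overlap $R(\bx,\bx'):=\frac1N\sum_ix_ix_i'$, their covariances
are
\begin{equation}\label{cov}
C(\bx,\bx')=\frac{\lambda N}{2}R(\bx,\bx')^2-\frac{\lambda}{2N}\sum_{i=1}^N(x_ix_i')^2,
\qquad
C_q(\bx,\bx')=\lambda Nq\,R(\bx,\bx').
\end{equation}
To a finite nonzero measure $\mu$ on $[-B,B]^N$ we attach the partition
functions
\[
Z(\mu):=\int e^{G(\bx)-\frac12C(\bx,\bx)}\,\rmd\mu(\bx),
\qquad
Z_q(\mu):=\int e^{G_q(\bx)-\frac12C_q(\bx,\bx)}\,\rmd\mu(\bx).
\]

\begin{lemma}[Comparison]\label{comparison}
Let $\mu$ be deterministic, let $q\ge0$, and put
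$a(q):=\frac\lambda4(Nq^2+B^4)$. For every real $n>1$,
\[
\E Z(\mu)^n\ \ge\ e^{-n(n-1)a(q)}\,\E Z_q(\mu)^n .
\]
For $0<n<1$, the reverse inequality holds.
\end{lemma}

Both lemmas are proved at the end of the section.

\subsection{The lower bound}

Take $\mu=P^{\otimes N}$. Then $Z(\mu)=L(\bW)$ and
$Z_q(\mu)=\prod_i\ell_{\lambda q}(z_i)$, so Lemma~\ref{comparison} with $n=1+s$
reads
\begin{equation}\label{lower}
F_{N,s}\ \ge\ \psi_s(\lambda q)-(1+s)\frac\lambda4\Big(q^2+\frac{B^4}{N}\Big).
\end{equation}
Letting $s\to0$ with the help of Lemma~\ref{small_s}, and then optimizing over
$q\ge0$, we get
\[
F_N\ \ge\ \phi_{\RS}(\lambda)-\frac{\lambda B^4}{4N}.
\]

\subsection{The upper bound}

With $n=s$, the same lemma yields a converse to~\eqref{lower}.

\begin{proposition}\label{upper}
For all $s\in(0,1)$ and $N\ge2$,
\[
F_{N,s}\ \le\ \sup_{0\le q\le B^2}\Big\{\psi_s(\lambda q)-(1+s)\frac{\lambda q^2}{4}\Big\}
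+\frac{K\log N}{sN}.
\]
\end{proposition}

By Lemma~\ref{small_s}, the left side is at least $F_N$ and the supremum is at
most $\phi_{\RS}(\lambda)+Ks$. The choice $s=\sqrt{(\log N)/N}$ gives
\[
F_N\ \le\ \phi_{\RS}(\lambda)+K\sqrt{\frac{\log N}{N}},
\]
and Theorem~\ref{main} follows.

\medskip
\noindent\textbf{Remark:} The quantity $NF_{N,s}$ is the R\'enyi divergence
$D_{1+s}(\PP_\lambda,\PP_0)$. Thus~\eqref{lower} and Proposition~\ref{upper}
also show that, for every $s\in(0,1)$,
\[
\lim_{N\to\infty}\frac1N D_{1+s}(\PP_\lambda,\PP_0)
=\sup_{q\ge0}\Big\{\psi_s(\lambda q)-(1+s)\frac{\lambda q^2}{4}\Big\}.
\]
When $P$ is uniform on $\{\pm1\}$, this is a statement about the real moments
of the Sherrington--Kirkpatrick partition function, whose asymptotics are known
from~\cite{Tal07}.

\begin{proof}[Proof of Proposition~\ref{upper}]
Substituting~\eqref{model} into $L$ gives
\[
L(\bY)=\int e^{G(\bx)-\frac12C(\bx,\bx)}\,e^{C(\bx,\bx^*)}\,\rmd P^{\otimes N}(\bx).
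\]
Let $M$ be the set of integer multiples of $N^{-1/2}$ in $[-B^2,B^2]$, so that
$|M|\le2B^2\sqrt N+1$. The overlap $R=R(\bx,\bx^*)$ is always within $N^{-1/2}$
of some $m\in M$. For this $m$, by~\eqref{cov} and the identity
$R^2=2mR-m^2+(R-m)^2$,
\begin{equation}\label{tangent}
C(\bx,\bx^*)\ \le\ \frac{\lambda N}{2}R^2
\ \le\ \lambda NmR-\frac{\lambda N}{2}m^2+\frac\lambda2 .
\end{equation}
Hence $e^{C(\bx,\bx^*)}$ is at most the sum over all $m\in M$ of the
exponential of the right side, and
\[
L(\bY)\le\sum_{m\in M}e^{\frac\lambda2(1-Nm^2)}Z(\mu_m),
\qquad\text{where}\quad
\rmd\mu_m(\bx):=\prod_{i=1}^Ne^{\lambda mx_ix_i^*}\,\rmd P(x_i).
\]
Raise this to the power $s$ and use $(\sum_mu_m)^s\le\sum_mu_m^s$. The measures
$\mu_m$ depend only on $\bx^*$, so Lemma~\ref{comparison} applies to each term
conditionally on $\bx^*$, with $n=s$ and $q=|m|$. Averaging over $\bx^*$, we
find
\begin{equation}\label{sum}
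\E L(\bY)^s\ \le\ \sum_{m\in M}e^{\frac{s\lambda}2(1-Nm^2)+s(1-s)a(|m|)}\,
\E Z_{|m|}(\mu_m)^s .
\end{equation}

Fix $m$, and write $\lambda m=\varepsilon r$ with $r=\lambda|m|$ and
$\varepsilon\in\{\pm1\}$. Then
$Z_{|m|}(\mu_m)=\prod_i\ell_r(\varepsilon\sqrt r\,x_i^*+z_i)$ is a product of
i.i.d.\ factors. Since $\varepsilon z$ has the same law as $z$, the change of
measure~\eqref{change} and H\"older's inequality give
\begin{align*}
\E\ell_r(\varepsilon\sqrt r\,x^*+z)^s
&=\E\ell_r\big(\varepsilon(\sqrt r\,x^*+z)\big)^s
=\E\big[\ell_r(z)\,\ell_r(\varepsilon z)^s\big]\\
&\le\big(\E\ell_r(z)^{1+s}\big)^{\frac1{1+s}}
\big(\E\ell_r(\varepsilon z)^{1+s}\big)^{\frac s{1+s}}
=e^{s\psi_s(r)} .
\end{align*}
Therefore $\E Z_{|m|}(\mu_m)^s\le e^{sN\psi_s(\lambda|m|)}$. Insert this
in~\eqref{sum}, and bound the sum by $|M|$ times its largest term. As
$-\frac12+\frac{1-s}4=-\frac{1+s}4$, the result is
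\[
F_{N,s}\ \le\ \max_{m\in M}\Big\{\psi_s(\lambda|m|)-(1+s)\frac{\lambda m^2}{4}\Big\}
+\frac{\log|M|}{sN}+\frac{\lambda(2+B^4)}{4N}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{comparison}]
Let $\Delta:=C-C_q$. Completing the square in~\eqref{cov}, we have for all
$\bx,\bx'\in[-B,B]^N$
\begin{equation}\label{gap}
\Delta(\bx,\bx')=\frac{\lambda N}{2}\big(R(\bx,\bx')-q\big)^2-\frac{\lambda N}{2}q^2
-\frac\lambda{2N}\sum_{i=1}^N(x_ix_i')^2\ \ge\ -2a(q).
\end{equation}
For $t\in[0,1]$ set
\[
H_t:=\sqrt t\,G+\sqrt{1-t}\,G_q,\qquad
w_t(\bx):=e^{H_t(\bx)-\frac12\E H_t(\bx)^2},\qquad
S_t:=\int w_t\,\rmd\mu,
\]
and let $\varphi(t):=\E S_t^n$. Then $\varphi(0)=\E Z_q(\mu)^n$ and
$\varphi(1)=\E Z(\mu)^n$. The fields are linear, with bounded coefficients, in
the finite Gaussian vector $\bm g=(\bW,\bz)$. So $w_t(\bx)$, $S_t$ and $1/S_t$
are at most $ce^{c\|\bm g\|}$, with $c$ independent of $t$ and $\bx$. This
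makes $\varphi$ continuous on $[0,1]$ and justifies the computations below for
$0<t<1$.

Writing $\dot H_t=\partial_tH_t$, we have
\[
\varphi'(t)=n\int\E\Big[\Big(\dot H_t(\bx)-\frac12\Delta(\bx,\bx)\Big)
w_t(\bx)S_t^{n-1}\Big]\,\rmd\mu(\bx).
\]
Since $\E[\dot H_t(\bx)H_t(\bx')]=\frac12\Delta(\bx,\bx')$, Gaussian
integration by parts gives
\begin{align*}
\E\big[\dot H_t(\bx)w_t(\bx)S_t^{n-1}\big]
={}&\frac12\Delta(\bx,\bx)\,\E\big[w_t(\bx)S_t^{n-1}\big]\\
&+\frac{n-1}{2}\,\E\Big[w_t(\bx)S_t^{n-2}\int\Delta(\bx,\bx')w_t(\bx')\,\rmd\mu(\bx')\Big].
\end{align*}
The terms in $\Delta(\bx,\bx)$ cancel, leaving
\[
\frac{\varphi'(t)}{n(n-1)}
=\frac12\E\Big[S_t^{n-2}\iint\Delta(\bx,\bx')\,w_t(\bx)w_t(\bx')\,
\rmd\mu(\bx)\,\rmd\mu(\bx')\Big]
\ \ge\ -a(q)\,\varphi(t),
\]
where the inequality is~\eqref{gap}. Divide by $\varphi(t)$ and integrate:
\[
\frac1{n(n-1)}\log\frac{\varphi(1)}{\varphi(0)}\ \ge\ -a(q).
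\]
The two cases of the lemma correspond to the two signs of $n(n-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{small_s}]
If $U$ is a random variable with $\E e^{|U|}<\infty$ and $0<s<1$, then
\[
\E U\ \le\ \frac1s\log\E e^{sU}\ \le\ \E U+s\,\E e^{|U|}.
\]
The first inequality is Jensen's. The second follows from
$e^{su}\le1+su+s^2e^{|u|}$ and $\log v\le v-1$. For the claims on $F_{N,s}$,
take $U=\log L(\bY)$, which satisfies $|U|\le c_N(1+\sum_{i<j}|W_{ij}|)$ for a
constant $c_N$. For the claims on $\psi_s$, take
$U=\log\ell_r(\sqrt r\,x^*+z)$. Then $|U|\le\sqrt rB|z|+\frac32rB^2$, so
$\E e^{|U|}$ is finite for every $r$, and is at most $K$ when
$r\le\lambda B^2$.
\end{proof}

\noindent\textbf{Remark:} The form of the covariance $C$ entered only
through~\eqref{tangent} and~\eqref{gap}, and bounded errors are harmless in
both. This gives two extensions.

First, suppose the diagonal is also observed, with noise variance
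$\sigma^2>0$. Including these observations in $L$ and $G$ adds
$\frac{\lambda}{\sigma^2N}\sum_i(x_ix_i')^2\in[0,\lambda B^4/\sigma^2]$ to $C$,
so only the constants change.

Second, let $p$ be even, and suppose one observes
$\sqrt{\lambda(p-1)!/N^{p-1}}\,x^*_{i_1}\cdots x^*_{i_p}+W_{i_1\dots i_p}$ for
$i_1<\dots<i_p$. Then $C=N\xi(R)+O(1)$ uniformly, with $\xi(u)=\lambda u^p/p$.
Put $\theta(u)=u\xi'(u)-\xi(u)$, and replace $\lambda q$ by $\xi'(q)$ in $G_q$
and $\lambda m$ by $\xi'(m)$ in $\mu_m$. Convexity of $\xi$
gives~\eqref{gap} with $a(q)=N\theta(q)/2+O(1)$, and Taylor's formula
turns~\eqref{tangent} into $C\le N\xi'(m)R-N\theta(m)+O(1)$. Since $\xi'$ is
odd and $\theta$ is even, the rest of the proof is unchanged, and we recover
the formula of~\cite{LML17} for even $p$:
\[
\lim_{N\to\infty}F_N
=\sup_{q\ge0}\Big\{\psi(\lambda q^{p-1})-\frac{\lambda(p-1)}{2p}\,q^p\Big\}.
\]

\end{document}
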